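\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Stable Polynomials and the Dunkl Intertwining Operator of Type $A$:\\ Real Zeros and their Freezing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zeros of the polynomials produced by Dunkl's intertwining operator $V_k$ of type $A$ in $N\geq2$ variables. A polynomial is stable if it does not vanish when all of its variables lie in the upper half-plane, and multi-affine if it has degree at most one in each variable. We prove that, for every $k\geq0$, $V_k$ maps stable multi-affine polynomials to stable polynomials. For $k>0$ it also removes multiple zeros: the image of a real stable multi-affine polynomial has only real and simple zeros on every real line parallel to, and distinct from, the diagonal. When $k>0$, both statements fail without multi-affinity. For the elementary symmetric polynomials of degrees $2,\ldots,N$, we follow these zeros as $k$ grows. They decrease strictly in the majorization order, and in the freezing regime $k\to\infty$ they converge, after centring and rescaling, to the roots of the Hermite polynomials. As an application, let $X$ be a non-scalar real, complex or quaternion self-adjoint matrix and let $U$ be Haar distributed in the corresponding compact group. Then the expected product of the diagonal entries of $zI-UXU^*$ has $N$ distinct real zeros.
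\end{abstract}

\section{Introduction}\label{intro}

The subject of this paper is the operator that connects free Brownian particles on the line with particles that repel each other logarithmically. Fix $N\geq2$ and $k\geq0$, and let $\sigma_{ij}$ be the transposition of the $i$-th and $j$-th coordinates. The Dunkl operators of type $A$ are \cite{Dunkl89}
\begin{equation}\label{dunkl}
T_if(\bx)=\frac{\partial f}{\partial x_i}(\bx)+k\sum_{j:j\neq i}\frac{f(\bx)-f(\sigma_{ij}\bx)}{x_i-x_j}.
\end{equation}
The intertwining operator $V_k$ is the unique degree-preserving linear isomorphism of the graded space of polynomials such that \cite{Dunkl91}
\begin{equation}\label{intertwining}
V_k1=1,\qquad T_iV_k=V_k\frac{\partial}{\partial x_i}.
\end{equation}
On symmetric functions, $\frac12\sum_iT_i^2$ generates Dyson's Brownian motion model at inverse temperature $\beta=2k$.

Andraus, Katori and Miyashita \cite{AKM} used this correspondence to expand $V_kf$ in Jack polynomials for symmetric $f$. They showed that $V_kf(\bx)\to f(\bar x\bone)$ as $k\to\infty$, where $\bone=(1,\ldots,1)$ and $\bar x=\sum_ix_i/N$. They also plotted the surface $V_ke_2(\bx)=1$ for $N=3$, where $e_r$ denotes the $r$-th elementary symmetric polynomial. It is a hyperboloid of two sheets for every finite $k$, and it opens up towards a pair of planes as $k$ grows. In algebraic terms, the zeros of $z\mapsto V_ke_2(z\bone-\bx)$ remain real and move steadily towards each other. We ask whether this is an accident of degree two. Does $V_k$ preserve the reality of zeros, and if so, how do the zeros move as the system is cooled?

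The known qualitative properties of $V_k$ centre on positivity. R\"osler \cite{Rosler99} proved that $V_kf(\bx)$ is the mean of $f$ under a probability measure on the convex hull of the permutations of $\bx$. Sawyer \cite{Sawyer} obtained a density for the symmetrized measure in type $A$. Recently, Jiang, Jing, Liu and Wang \cite{JJLW} realized the measure as the law of a time average of a random walk by reflections, and determined its support and measure class for all root systems. McSwiggen and Sahi \cite{MS} proved majorization inequalities for the related special functions, in the spectral variable and at fixed $k$. Positivity does not answer our question, because an average of real-rooted polynomials need not be real-rooted. Indeed, the answer is negative for $f=x_1^2$.

Some averages of random matrix theory are known to have real zeros. The expected characteristic polynomials of sums and corners of invariant matrices are given by finite free convolutions and derivatives \cite{MSS}, and they do not depend on $\beta$ \cite{GM}. Homogeneous stable multi-affine polynomials can also be lifted to hyperbolic linear combinations of principal minors \cite{BKSSS}. The average that arises here is the expected product of the diagonal entries of $zI-UXU^*$. This product is not linear in the minors, and its expectation does depend on $\beta$. To our knowledge, the reality of its zeros has not been established before, even for the unitary group.

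Our main tool is due to Borcea, Br\"and\'en and Liggett \cite{BBL}, who proved that the symmetric exclusion process preserves stability. In Section~\ref{review} we show that the action of $V_k$ on multi-affine polynomials is encoded in the stationary state of an exclusion process with a drift, and we collect the facts on stable polynomials that we need. In Section~\ref{stabilitysection} we prove that $V_k$ preserves the stability of multi-affine polynomials (Theorem~\ref{stability}). A cubic example in Section~\ref{cubic} suggests that for $k>0$ it also separates multiple zeros. We prove this for all real stable multi-affine polynomials in Section~\ref{simplesection} (Theorem~\ref{simple}), using a maximum principle established in Appendix~\ref{strict}. In Section~\ref{freezing} we show that the zeros associated with $e_r$ contract monotonically in $k$ (Theorem~\ref{monotone}) and that their limiting shape is given by the roots of the $r$-th Hermite polynomial (Theorem~\ref{hermite}). We apply these results to random matrices in Section~\ref{matrices}.

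\section{The Intertwining Operator and Stable Polynomials}\label{review}

\subsection{The Intertwining Operator}

We call $\bx\in\RR^N$ non-constant if it is not a multiple of $\bone$, and we write $x^S=\prod_{i\in S}x_i$ for $S\subseteq\{1,\ldots,N\}$. The linear combinations of these monomials are the multi-affine polynomials. The operator $V_k$ commutes with permutations, by uniqueness. It also commutes with translations along $\bone$, because $\sum_iT_i=\sum_i\partial/\partial x_i$.

We collect the polynomials $V_kx^S$ in the generating function
\begin{equation}\label{symbol}
q(\bu,\bx)=V_k\prod_{i=1}^N(u_i+x_i)=\sum_Su^{S^c}\,V_kx^S,
\end{equation}
where $V_k$ acts on $\bx$. It is homogeneous of degree $N$ in $(\bu,\bx)$, and
\begin{equation}\label{symmetries}
q(\bu,\sigma_{ij}\bx)=q(\sigma_{ij}\bu,\bx),\qquad q(\bu,\bx+z\bone)=q(\bu+z\bone,\bx).
\end{equation}
We write $q(\bu)$ when $\bx$ is fixed. The following operators act on multi-affine polynomials in $\bu$:
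\[
\partial_i=\frac{\partial}{\partial u_i},\qquad D_{\bx}=\sum_ix_i\partial_i,\qquad L=\sum_{i<j}(1-\sigma_{ij}),\qquad K=\sum_i\big[(u_i+x_i)\partial_i-1\big].
\]
In the monomial basis, $-L$ is the generator of the exclusion process on the complete graph. The matrix $L$ is symmetric and positive semidefinite, and its kernel consists of the symmetric polynomials.

By \eqref{intertwining}, $T_iq=\partial_iq$. We multiply this relation by $x_i$ and sum over $i$. By \eqref{dunkl} and \eqref{symmetries}, the difference terms add up to $kLq$. By homogeneity, the derivatives in $\bx$ add up to $(N-\sum_iu_i\partial_i)q$. Hence
\begin{equation}\label{stationary}
Kq=kLq.
\end{equation}
If $q_n$ denotes the part of $q$ of degree $n$ in $\bu$, with $q_{N+1}=0$, this reads
\begin{equation}\label{recursion}
(N-n+kL)\,q_n=D_{\bx}q_{n+1}\quad(0\leq n\leq N),\qquad q_N=e_N(\bu).
\end{equation}
In particular, the coefficients of $q$ are rational functions of $k$ with no poles in $[0,\infty)$.

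\subsection{Stable Polynomials}

Let $\CC_+=\{z:\im z>0\}$. A complex polynomial is stable if it does not vanish when all of its variables lie in $\CC_+$. Non-zero constants are stable. If $f$ is stable with real coefficients and $\bx$ is real, then $z\mapsto f(\bx+z\bone)$ has only real zeros. We will use the following known results.

\begin{enumerate}
\item[(S1)] Differentiating a stable polynomial, fixing a variable at a real value, or taking a limit of stable polynomials of bounded degree gives a stable polynomial or zero. In particular, the lowest and highest non-zero homogeneous parts of a stable polynomial are stable (see \cite{Wagner}).
\item[(S2)] The non-zero coefficients of a homogeneous stable polynomial all have the same argument \cite{COSW}.
\item[(S3)] If $p$ is multi-affine and stable, so is $\theta p+(1-\theta)\sigma_{ij}p$ for $0\leq\theta\leq1$ \cite[Section~4.4]{BBL}.
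\item[(S4)] Let $\Phi$ be a linear map from the multi-affine polynomials in $\bx$ to polynomials. If its symbol $\Phi\prod_i(u_i+x_i)$ is stable in all variables, including $\bu$, then $\Phi$ maps stable polynomials to stable polynomials or zero \cite{BB}.
\item[(S5)] A non-zero real multi-affine polynomial $p$ is stable if and only if its Rayleigh differences $\Delta_{ij}p=(\partial_ip)(\partial_jp)-p\,\partial_i\partial_jp$, $i\neq j$, are non-negative on $\RR^N$ \cite{Branden}.
\item[(S6)] Let $\chi(z,\bv)$ be a real homogeneous polynomial of degree $r$, in which $z^r$ has a non-zero coefficient. If its zeros in $z$ are real for all real $\bv$, then the sum of the $j$ largest zeros is a convex function of $\bv$ \cite{BGLS}. The case $j=1$ is due to G\aa rding \cite{Garding}.
\end{enumerate}

\section{Effect of $V_k$ on Stable Polynomials}

\subsection{Preservation of stability}\label{stabilitysection}

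\begin{theorem}\label{stability}
Let $k\geq0$. If $f$ is multi-affine and stable, then $V_kf$ is stable. Moreover, $q(\bu,\bx)$ is stable in $\bu$ whenever $\im x_i\geq0$ for all $i$.
\end{theorem}

\begin{proof}
Fix such an $\bx$. For $t\geq0$ and multi-affine $p$,
\begin{equation}\label{flows}
\rme^{tK}p(\bu)=\rme^{-Nt}p\big(\rme^t\bu+(\rme^t-1)\bx\big),\qquad
\rme^{-t(1-\sigma_{ij})}=\frac{1+\rme^{-2t}}{2}+\frac{1-\rme^{-2t}}{2}\sigma_{ij}.
\end{equation}
The first operator preserves stability because the substitution maps $\CC_+^N$ into itself, and the second does so by (S3). Both leave the coefficient of $u_1\cdots u_N$ unchanged. By the Lie product formula and (S1), $\rme^{t(K-kL)}e_N$ is stable for every $t\geq0$.

The polynomials of degree less than $N$ form an invariant subspace of $K-kL$. On this subspace the operator is block triangular with respect to the degree $n$, with diagonal blocks $-(N-n+kL)$, so its eigenvalues are at most $-1$. Since $e_N-q$ belongs to the subspace, \eqref{stationary} gives
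\begin{equation}\label{longtime}
\rme^{t(K-kL)}e_N=q+\rme^{t(K-kL)}(e_N-q)\longrightarrow q\qquad(t\to\infty).
\end{equation}
Thus $q$ is stable in $\bu$. In particular, $q(\bu,\bx)\neq0$ on $\CC_+^{2N}$. By \eqref{symbol}, $q$ is the symbol of $V_k$, so the first assertion follows from (S4) and the injectivity of $V_k$.
\end{proof}

Multi-affinity cannot be dropped when $k>0$. If $\bY$ is distributed according to R\"osler's measure at a non-constant $\bx$, then for $f=x_1^2$ we have $V_kf(\bx+z\bone)=\EE(z+Y_1)^2$. The support of $\bY$ is the whole convex hull of the permutations of $\bx$ \cite[Theorem~1.1]{JJLW}. Hence $Y_1$ has positive variance, and neither zero is real.

\subsection{A cubic example}\label{cubic}

Let $N=3$ and $x_1+x_2+x_3=0$. Three steps of \eqref{recursion} give
\[
V_ke_3(z\bone-\bx)=z^3+\frac{e_2(\bx)}{1+3k}\,z-\frac{2e_3(\bx)}{(1+3k)(2+3k)}.
\]
The discriminant of this cubic is
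\begin{equation}\label{discriminant}
\frac{1}{(1+3k)^3}\Big[\prod_{i<j}(x_i-x_j)^2+\frac{243k^2}{(2+3k)^2}\,e_3(\bx)^2\Big].
\end{equation}
It is non-negative, as Theorem~\ref{stability} requires. For $k>0$ it vanishes only at $\bx=\boldsymbol{0}$. Geometrically, $V_k$ resolves all the crossings of the three projective lines $x_1x_2x_3=0$, however small $k$ is. We now show that this is a general phenomenon.

\subsection{Simplicity of the zeros}\label{simplesection}

\begin{theorem}\label{simple}
Let $k>0$, and let $f$ be a real stable multi-affine polynomial of degree $d\geq1$. For every non-constant $\bx\in\RR^N$, the polynomial $z\mapsto V_kf(\bx+z\bone)$ has degree $d$ and has $d$ distinct real zeros.
\end{theorem}

\begin{proof}
Let $f_d$ be the highest homogeneous part of $f$. Since $V_k$ commutes with translations along $\bone$, the leading term of $V_kf(\bx+z\bone)$ is $f_d(\bone)z^d$, which is non-zero by (S1) and (S2).

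Choose $S$ with $|S|=d$ such that the coefficient $c$ of $x^S$ in $f$ is non-zero. By Lemma~\ref{interior} in Appendix~\ref{strict}, $q_\epsilon(\bu)=q(\bu,\bx)+\epsilon u^{S^c}$ is stable for all sufficiently small real $\epsilon$, of either sign. For multi-affine $g$, define
\[
\Phi_\epsilon g(z)=V_kg(\bx+z\bone)+\epsilon\,g_S(z\bone),
\]
where $g_S$ is $g$ differentiated once in each variable of $S$. By \eqref{symmetries}, the symbol of $\Phi_\epsilon$ is $q_\epsilon(\bu+z\bone)$, which is stable in $(\bu,z)$. By (S4), the polynomial
\[
\Phi_\epsilon f(z)=V_kf(\bx+z\bone)+\epsilon c
\]
has only real zeros. However, a multiple real zero of a real polynomial produces non-real zeros when a small constant of a suitable sign is added. Therefore all the zeros at $\epsilon=0$ are simple.
\end{proof}

When $f$ is also homogeneous, Theorem~\ref{simple} says that $V_kf$ is strictly hyperbolic with respect to $\bone$. In particular, the real projective hypersurface $V_kf=0$ is smooth for every $k>0$, whatever the singularities of $f=0$. That hyperbolic polynomials can be approximated by strictly hyperbolic ones is a classical theorem of Nuij \cite{Nuij}. For this class of polynomials, the intertwining operator itself carries out such an approximation.

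\section{The Freezing Regime}\label{freezing}

Fix $2\leq r\leq N$. For $\bx\in\RR^N$, let
\[
\zeta_1(k,\bx)\leq\cdots\leq\zeta_r(k,\bx)
\]
be the zeros of $z\mapsto V_ke_r(z\bone-\bx)$. They are real because $e_r=D_{\bone}^{N-r}e_N/(N-r)!$ is stable. Their sum is $r\bar x$ for all $k$, because $V_ke_1=e_1$. For $r=N$ and $k=0$ they are the components of $\bx$. Recall that a vector majorizes another with the same sum if, for each $j$, the sum of its $j$ largest components is at least as large.

\begin{theorem}\label{monotone}
Let $\bx$ be non-constant and $1\leq j<r$. The sum of the $j$ largest zeros $\zeta_i(k,\bx)$ is strictly decreasing in $k\in[0,\infty)$. In particular, the zeros at $k$ majorize the zeros at $k'$ whenever $k<k'$.
\end{theorem}

\begin{proof}
We embed $V_ke_r$ in a larger family of real-rooted polynomials, in which a change of $k$ becomes an average. Let $G_s$, $s\geq0$, be the random walk on permutation matrices that starts at the identity and is multiplied on the right by each transposition at rate one. For real $h\in L^1[0,\infty)$ and for a bounded random vector $\bY$, put
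\[
\bY(h)=\int_0^\infty h(s)\,G_s\bx\ud s,\qquad Q_{\bY}(\bu)=\EE\prod_i(u_i+Y_i).
\]
If $g$ is independent of $\bY$ and has the law of $G_t$, then
\begin{equation}\label{moves}
Q_{\bY+c\bx}(\bu)=Q_{\bY}(\bu+c\bx),\qquad Q_{g\bY}=\rme^{-tL}Q_{\bY}.
\end{equation}
Both operations preserve stability, for any real $c$ and any $t\geq0$. For $s_1<\cdots<s_n$, we have
\[
\sum_lc_lG_{s_l}\bx=g_1\big(c_1\bx+g_2(c_2\bx+\cdots+g_nc_n\bx)\big),
\]
where the $g_l$ are the independent increments of the walk. Such sums approximate $\bY(h)$ boundedly and almost surely. By (S1), $Q_{\bY(h)}$ is stable for every $h$.

Let $h_k(s)=k^{-1}\rme^{-s/k}$ for $k>0$. Then $q=Q_{\bY(h_k)}$. This is a case of the representation in \cite{JJLW}, and it can also be read from the previous section. Indeed, \eqref{flows} and \eqref{moves} show that $(\rme^{\tau K}\rme^{-k\tau L})^ne_N=Q_{\bY}$ with $\bY=\sum_{l=0}^{n-1}(1-\rme^{-\tau})\rme^{-l\tau}G_{lk\tau}\bx$. It suffices to take $\tau=t/n$, let $n\to\infty$ and use \eqref{longtime}.

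Now consider
\[
\chi_h(z)=\EE\,e_r\big(z\bone-\bY(h)\big).
\]
It is proportional to the $(N-r)$-th derivative of $Q_{\bY(-h)}(z\bone)$, so its zeros are real. Moreover, $\chi_{h_k}(z)=V_ke_r(z\bone-\bx)$. Let $\Sigma(h)$ be the sum of the $j$ largest zeros of $\chi_h$. This functional has three properties.

First, it is continuous on $L^1$, because $|\bY(h)-\bY(h')|\leq|\bx|\,\|h-h'\|_1$ and the leading coefficient of $\chi_h$ is fixed. Second, it is convex, by (S6) applied to the homogeneous polynomial $(z,a,b)\mapsto\chi_{ah+bh'}(z)$. Third, it is invariant under delays. To see this, let $\vartheta_ah(s)=h(s-a)$ for $s\geq a\geq0$ and $\vartheta_ah(s)=0$ for $s<a$. Then
\[
\bY(\vartheta_ah)=G_a\int_0^\infty h(s)\,G_a^{-1}G_{a+s}\bx\ud s.
\]
The integral has the law of $\bY(h)$ and $e_r$ is symmetric, so $\chi_{\vartheta_ah}=\chi_h$.

For $0<k<k'$, the self-decomposability of the exponential law gives
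\begin{equation}\label{selfdec}
h_{k'}=\frac{k}{k'}\,h_k+\Big(1-\frac{k}{k'}\Big)\int_0^\infty(\vartheta_ah_k)\,h_{k'}(a)\ud a,
\end{equation}
as one checks by taking Laplace transforms. Thus $h_{k'}$ is an average of delayed copies of $h_k$, and Jensen's inequality yields $\Sigma(h_{k'})\leq\Sigma(h_k)$. The inequality extends to $k=0$ by continuity of the zeros.

Finally, the zeros are simple for $k>0$ by Theorem~\ref{simple}. Hence $\Sigma(h_k)$ is real analytic on $(0,\infty)$ and strictly larger than $j\bar x$. It tends to $j\bar x$ as $k\to\infty$, by \cite[Theorem~3]{AKM} or by Theorem~\ref{hermite} below. A non-increasing analytic function that is not constant is strictly decreasing.
\end{proof}

The case $j=r-1$ shows that the smallest zero increases strictly. Therefore the hyperbolicity cones $\{\bx:\zeta_1(k,\bx)>0\}$, which are convex by (S6), are strictly nested, and they exhaust the half-space $\bar x>0$. For $r=N$ the family starts from the positive orthant. For $r=2$ we recover the opening of the hyperboloids seen in \cite{AKM}.

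We next describe the shape of the zeros as they collapse onto $\bar x$. Let $z_{1,r}<\cdots<z_{r,r}$ be the roots of the Hermite polynomial $H_r$, orthogonal with respect to $\rme^{-z^2}$. The following limit is the counterpart for zeros of the Gaussian freezing limit of the Dunkl kernel found by Andraus and Miyashita \cite{AM}. We derive it directly from \eqref{recursion}.

\begin{theorem}\label{hermite}
As $k\to\infty$,
\[
\zeta_i(k,\bx)=\bar x+|\bx-\bar x\bone|\left[\sqrt{\frac{2}{N(N-1)(1+Nk)}}\;z_{i,r}+O(k^{-1})\right],
\]
uniformly in $\bx\in\RR^N$ for fixed $N$.
\end{theorem}

\begin{proof}
By translation and scaling we may assume that $\bar x=0$ and $|\bx|=1$. Let $P$ denote symmetrization in $\bu$. For $n\geq1$ we have $(n+kL)^{-1}=P/n+O(k^{-1})$. If $p$ is symmetric and multi-affine, then
\begin{equation}\label{projections}
LD_{\bx}p=ND_{\bx}p,\qquad PD_{\bx}p=0,\qquad PD_{\bx}^2p=-\frac{D_{\bone}^2p}{N(N-1)}.
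\end{equation}
These follow from $\sum_{i<j}(\bx-\sigma_{ij}\bx)=N\bx$, $\sum_ix_i=0$ and $\sum_{i\neq j}x_ix_j=-1$, respectively.

Put $s=[N(N-1)(1+Nk)]^{-1}$ and $b_l=(-s/2)^lD_{\bone}^{2l}e_N/l!$. We claim that, as long as the indices are non-negative,
\[
q_{N-2l}=b_l+O(k^{-l-1}),\qquad q_{N-2l-1}=O(k^{-l-1}).
\]
The first relation holds for $l=0$. If it holds for some $l$, then \eqref{recursion} and \eqref{projections} give
\[
q_{N-2l-1}=\frac{D_{\bx}b_l}{2l+1+Nk}+p+O(k^{-l-2}),
\]
where $p=O(k^{-l-1})$ is symmetric. This proves the second relation. One more step gives
\[
q_{N-2l-2}=\frac{PD_{\bx}^2b_l}{(2l+2)(2l+1+Nk)}+O(k^{-l-2})=b_{l+1}+O(k^{-l-2}),
\]
which completes the induction.

We apply the claim to $-\bx$ and set $\bu=\sqrt s\,w\bone$. Coefficient by coefficient,
\[
s^{-N/2}\,V_ke_N(\sqrt s\,w\bone-\bx)=\exp\Big(-\frac12\frac{\mathrm{d}^2}{\mathrm{d}w^2}\Big)w^N+O(k^{-1/2}).
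\]
The main term is $2^{-N/2}H_N(w/\sqrt2)$, and its $(N-r)$-th derivative is proportional to $H_r(w/\sqrt2)$. Since the roots of $H_r$ are simple, $\zeta_i/\sqrt s=\sqrt2\,z_{i,r}+O(k^{-1/2})$.
\end{proof}

In \cite{AKM}, the Hermite roots arise from maximizing the Vandermonde and Gaussian factors in the transition density of Dyson's model. Theorem~\ref{hermite} shows that they are already present in $V_k$. To leading order, the zeros remember only the mean and the variance of $\bx$.

\section{Diagonal Entries of Random Matrices}\label{matrices}

Let $X$ be a real symmetric, complex Hermitian or quaternion Hermitian $N\times N$ matrix with eigenvalues $\bx$, corresponding to $\beta=1$, $2$ or $4$. Let $U$ be Haar distributed in the orthogonal, unitary or compact symplectic group, respectively, and put
\[
\pi_\beta(z)=\EE\prod_{i=1}^N\big(z-(UXU^*)_{ii}\big),\qquad d_\beta=\EE\prod_{i=1}^N(UXU^*)_{ii}.
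\]

\begin{corollary}\label{diagonal}
Let $\bx$ be non-constant. Then $\pi_\beta$ has $N$ distinct real zeros for $\beta=1,2,4$. In the list formed by $\bx$ and the zeros of $\pi_1$, $\pi_2$ and $\pi_4$, each vector majorizes the next. If in addition all $x_i\geq0$, then
\[
x_1\cdots x_N<d_1<d_2<d_4<\bar x^N.
\]
\end{corollary}

\begin{proof}
The Laplace transform $\EE\exp\sum_iy_i(UXU^*)_{ii}$ is the hypergeometric function ${}_0\mathcal{F}_0^{(2/\beta)}(\bx,\by)$ \cite[Chapter~13]{Forrester}. This function is the symmetrization of $V_{\beta/2}\rme^{\bx\cdot\by}$ \cite[Section~4.1]{AKM}. Comparing Taylor coefficients, the mean of a symmetric polynomial $f$ of the diagonal entries is $V_{\beta/2}f(\bx)$. Hence $\pi_\beta(z)=V_{\beta/2}e_N(z\bone-\bx)$, and the first two assertions follow from Theorems~\ref{simple} and \ref{monotone}.

If all $x_i\geq0$, the zeros are positive for $k>0$, because the smallest one increases strictly. Their product is $V_ke_N(\bx)$. The inequalities follow because the product is strictly Schur-concave on $(0,\infty)^N$.
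\end{proof}

The outer inequalities reflect Hadamard's inequality and the inequality of the arithmetic and geometric means. The corollary orders the three symmetry classes between these classical bounds.

\section{Concluding Remarks}

We found that the behaviour of the hyperboloids in \cite{AKM} persists in all degrees up to $N$. The intertwining operator preserves the stability of multi-affine polynomials, and for $k>0$ it separates the zeros of the real ones. For the elementary symmetric polynomials, cooling contracts these zeros monotonically towards a Hermite configuration.

The results can be restated in terms of Jack polynomials. In the notation of \cite{AKM}, inserting $u_{\tau,(1^r)}=r!/c_\tau$ \cite[Section~VI.10]{Macdonald} in Theorem~2 of that paper gives
\[
V_ke_r(\bx)=\binom{N}{r}k^r\sum_{|\tau|=r}\frac{\mathcal{C}^{(1/k)}_\tau(\bx)}{(kN)^{(1/k)}_\tau}.
\]
Thus, for $k>0$, the homogeneous terms of degrees $1,\ldots,N$ of the series ${}_0F_1^{(1/k)}(kN;\bx)$ are stable and strictly hyperbolic. Our method says nothing about the terms of higher degree.

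A second question concerns the approach to the Hermite roots, which maximize the discriminant among configurations with a given mean and variance. By \eqref{discriminant}, the discriminant of the rescaled zeros $\sqrt{1+Nk}\,\zeta_i$ is non-decreasing in $k$ when $r=N=3$. We do not know whether this holds for all $N$.

\appendix

\section{Strict Stability of $q(\bu,\bx)$}\label{strict}

This appendix supplies the perturbation property used in Theorem~\ref{simple}. Throughout, $k>0$ and $\bx\in\RR^N$ is non-constant. By Theorem~\ref{stability}, $q(\bu)=q(\bu,\bx)$ is real and stable. We first treat its restriction to the diagonal.

\begin{lemma}\label{diagonalsimple}
The zeros of $q(z\bone)$ are simple.
\end{lemma}

\begin{proof}
Suppose that there is a multiple zero. It is real, so by \eqref{symmetries} we may translate $\bx$ along $\bone$ and assume that it is $z=0$. Let $q_m$ be the lowest non-zero homogeneous part of $q$. By (S1) and (S2), it is stable and its non-zero coefficients have a common sign. Hence $q_m(\bone)\neq0$, and $m\geq2$ is the multiplicity of the zero. From \eqref{recursion},
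\begin{equation}\label{lowest}
D_{\bx}q_m=0,\qquad D_{\bx}q_{m+1}=(N-m+kL)q_m.
\end{equation}

For real $\epsilon$, the polynomial $q(z\bone+\epsilon\bx)=\sum_na_nz^n$ has only real zeros, so $a_{m-1}^2\geq a_ma_{m-2}$ by Newton's inequalities. By \eqref{lowest}, $q_m(z\bone+\epsilon\bx)=z^mq_m(\bone)$. Therefore
\[
a_m=q_m(\bone)+O(\epsilon),\qquad a_{m-1}=O(\epsilon^2),\qquad a_{m-2}=\frac{\epsilon^3}{6}D_{\bx}^3q_{m+1}(\bone)+O(\epsilon^4).
\]
Since $\epsilon$ may have either sign, $D_{\bx}^3q_{m+1}(\bone)=0$. On multi-affine polynomials,
\[
1-\sigma_{ij}=(u_i-u_j)(\partial_i-\partial_j)+(u_i-u_j)^2\partial_i\partial_j.
\]
We apply $D_{\bx}^2$ to the second equation in \eqref{lowest} and use the first to obtain
\[
0=D_{\bx}^3q_{m+1}(\bone)=2k\sum_{i<j}(x_i-x_j)^2\,\partial_i\partial_jq_m(\bone).
\]
No two terms have opposite signs. It follows that each monomial of $q_m$ involves only indices from one level set $\{i:x_i=c\}$.

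Only one level set can occur. Otherwise, we set $u_i=z$ on one of those that occur and $u_i=w$ elsewhere, and obtain $az^m+bw^m$ with $ab>0$. As $m\geq2$, this vanishes at a point of $\CC_+^2$, contrary to stability. Let $I$ be the level set that occurs and $c$ its value. Then $0=D_{\bx}q_m(\bone)=cm\,q_m(\bone)$, so $I=\{i:x_i=0\}$.

Since $\bx$ is non-constant, there is an index $j\notin I$. Let $u^Tu_i$, with $i\notin T$, be a monomial of $q_m$. The coefficient of $u^Tu_j$ in $q_m$ is zero, so its coefficient in $(N-m+kL)q_m$ is $-k$ times a sum of coefficients of $q_m$. This sum includes the coefficient of $u^Tu_i$, and so it is non-zero. By \eqref{lowest}, $u^Tu_j$ occurs in $D_{\bx}q_{m+1}=\sum_{l\notin I}x_l\partial_lq_{m+1}$. Hence $\partial_j\partial_lq_{m+1}\neq0$ for some $l\notin I$ with $l\neq j$.

Now $\partial_jq_m=\partial_lq_m=0$, so $(\partial_jq)(\partial_lq)$ vanishes to order at least $2m$ at the origin. The lowest homogeneous part of $\Delta_{jl}q$ is therefore $-q_m\,\partial_j\partial_lq_{m+1}$, which is non-zero and has the odd degree $2m-1$. Thus $\Delta_{jl}q$ takes negative values, contradicting (S5).
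\end{proof}

The next lemma is a maximum principle. It uses \eqref{stationary} to move any degeneracy of $q$ to the diagonal, where Lemma~\ref{diagonalsimple} excludes it.

\begin{lemma}\label{interior}
Every real multi-affine polynomial whose coefficients are sufficiently close to those of $q$ is stable.
\end{lemma}

\begin{proof}
We identify a multi-affine polynomial $p$ with the multilinear form $\hat p$ on $(\CC^2)^N$ for which $\hat p((u_1,1),\ldots,(u_N,1))=p(\bu)$. Call a proper subset $B$ of $\{1,\ldots,N\}$ \emph{degenerate} if one can insert non-zero real vectors in the slots of $B$ so that $\hat q$ vanishes identically in the remaining slots.

It suffices to show that no degenerate set exists. Indeed, $\Delta_{ij}q$ is minus the determinant of the bilinear form left in slots $i$ and $j$ when the other slots are filled. This expression extends to arbitrary real vectors in the other slots, and it is non-negative by (S5), homogeneity and continuity. If it vanished at non-zero real vectors, the bilinear form would have a real null vector in slot $j$, and the complement of $\{i\}$ would be degenerate. Without degenerate sets, the expression is therefore positive on the compact product of unit circles. This persists under small changes of the coefficients, and (S5) gives the lemma.

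Suppose, then, that $B$ is a degenerate set of minimal size. It is non-empty because $q\neq0$, and its complement $A$ is non-empty by definition. We compose $\hat q$ with the same rotation of $\RR^2$ in all slots, chosen so that the inserted vectors become proportional to $(r_j,1)$, with $r_j\in\RR$ for $j\in B$. A rotation acts on the variables as a M\"obius map preserving $\CC_+$, so the resulting real multi-affine polynomial $p$ is stable. The change of variables commutes with $L$, and \eqref{stationary} becomes
\begin{equation}\label{rotated}
\sum_iK_ip=kLp,
\end{equation}
where $K_i$ is a real linear map acting only in slot $i$. We have $p(\bu_A,\boldsymbol{r}_B)=0$ for all $\bu_A$.

For $j\in B$, let $g_j(\bu_A)=\partial_jp(\bu_A,\boldsymbol{r}_B)$. This polynomial is non-zero, since otherwise $B\setminus\{j\}$ would be degenerate. By (S1) it is stable. Fix $\bu_A\in\CC_+^A$ and put $\bw=(\bu_A,\boldsymbol{r}_B)$. The polynomial $\by\mapsto p(\bu_A,\boldsymbol{r}_B+\by)$ is stable, and its lowest part is $\sum_jg_jy_j$. By (S2), $g_j=c_jg$ at this point, with $c_j>0$ and a common complex number $g\neq0$.

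We evaluate \eqref{rotated} at $\bw$. For $i\in A$ we have $K_ip(\bw)=0$. For $j\in B$, $K_jp(\bw)$ is a real linear combination of $p(\bw)=0$ and $g_j$. Dividing by $kg$ and taking imaginary parts gives
\begin{equation}\label{balance}
\sum_{i<j}\im\frac{p(\sigma_{ij}\bw)}{g}=0.
\end{equation}
There are three kinds of terms.

(i) If both indices lie in $A$, the term is zero.

(ii) Let $j,l\in B$, and put $\delta=r_l-r_j$ and $\gamma=\partial_j\partial_lp(\bw)$. Then $p(\sigma_{jl}\bw)=\delta(g_j-g_l)-\delta^2\gamma$. By (S1), the polynomial $sg_j+tg_l+st\gamma$ is stable in $(s,t)$. Thus $\gamma/g\neq-c_j/t-c_l/s$ for all $s,t\in\CC_+$. The right-hand side ranges over all of $\CC_+$, so $\im(\gamma/g)\leq0$. The term is therefore non-negative.

(iii) Let $i\in A$ and $j\in B$. Put $\delta=u_i-r_j\in\CC_+$, and let $g_{ij}$ be the polynomial $g_j$ with $u_i$ set equal to $r_j$. Then
\[
p(\sigma_{ij}\bw)=\delta g_{ij},\qquad g_j=g_{ij}+\delta\,\partial_ig_j.
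\]
If $g_{ij}$ is the zero polynomial, the term is zero. Otherwise $g_{ij}$ is stable, and so it is non-zero at our point. Since $g_j\neq0$ for every $\delta\in\CC_+$, we have $\im(\partial_ig_j/g_{ij})\leq0$. Hence
\[
\frac{g_j}{p(\sigma_{ij}\bw)}=\frac1\delta+\frac{\partial_ig_j}{g_{ij}}
\]
has a negative imaginary part, and the term is strictly positive.

By \eqref{balance}, every $g_{ij}$ is the zero polynomial. Since $g_j$ is multi-affine, it is a non-zero multiple of $\prod_{i\in A}(u_i-r_j)$. The ratios $g_j/g_l$ are holomorphic and real on $\CC_+^A$, so they are constant. Thus all the $r_j$ have a common value $\rho$.

At the point $\rho\bone$, both $p$ and the derivatives $\partial_ip$ with $i\in A$ vanish, because $p(\bu_A,\boldsymbol{r}_B)$ is identically zero. For $j\in B$, we have $\partial_jp(\rho\bone)=g_j(\rho,\ldots,\rho)=0$, because $A$ is non-empty. The binary form $\hat p(v,\ldots,v)$ therefore has a repeated linear factor, and so does $\hat q(v,\ldots,v)$. The latter is the homogenization of $q(z\bone)$, which is monic of degree $N$. This contradicts Lemma~\ref{diagonalsimple}.
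\end{proof}

\begin{thebibliography}{99}
\bibitem{Dunkl89} Dunkl C F 1989 Differential-difference operators associated to reflection groups \emph{Trans. Amer. Math. Soc.} \textbf{311} 167
\bibitem{Dunkl91} Dunkl C F 1991 Integral kernels with reflection group invariance \emph{Canad. J. Math.} \textbf{43} 1213
\bibitem{AKM} Andraus S, Katori M and Miyashita S 2012 Interacting particles on the line and Dunkl intertwining operator of type $A$: application to the freezing regime \emph{J. Phys. A} \textbf{45} 395201
\bibitem{Rosler99} R\"osler M 1999 Positivity of Dunkl's intertwining operator \emph{Duke Math. J.} \textbf{98} 445
\bibitem{Sawyer} Sawyer P 2017 A Laplace-type representation of the generalized spherical functions associated with the root systems of type $A$ \emph{Mediterr. J. Math.} \textbf{14} 147
\bibitem{JJLW} Jiang Z, Jing N, Liu N and Wang X 2026 Absolute continuity of Dunkl intertwining measures via reflection chains, arXiv:2611.38408
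\bibitem{MS} McSwiggen C and Sahi S 2026 Majorization inequalities from logarithmic convexity, arXiv:2605.12680
\bibitem{MSS} Marcus A W, Spielman D A and Srivastava N 2022 Finite free convolutions of polynomials \emph{Probab. Theory Related Fields} \textbf{182} 807
\bibitem{GM} Gorin V and Marcus A W 2020 Crystallization of random matrix orbits \emph{Int. Math. Res. Not.} \textbf{2020} 883
\bibitem{BKSSS} Blekherman G, Kummer M, Sanyal R, Shu K and Sun S, Linear principal minor polynomials: hyperbolic determinantal inequalities and spectral containment, arXiv:2112.13321
\bibitem{BBL} Borcea J, Br\"and\'en P and Liggett T M 2009 Negative dependence and the geometry of polynomials \emph{J. Amer. Math. Soc.} \textbf{22} 521
\bibitem{Wagner} Wagner D G 2011 Multivariate stable polynomials: theory and applications \emph{Bull. Amer. Math. Soc.} \textbf{48} 53
\bibitem{COSW} Choe Y-B, Oxley J G, Sokal A D and Wagner D G 2004 Homogeneous multivariate polynomials with the half-plane property \emph{Adv. Appl. Math.} \textbf{32} 88
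\bibitem{BB} Borcea J and Br\"and\'en P 2009 The Lee--Yang and P\'olya--Schur programs. I. Linear operators preserving stability \emph{Invent. Math.} \textbf{177} 541
\bibitem{Branden} Br\"and\'en P 2007 Polynomials with the half-plane property and matroid theory \emph{Adv. Math.} \textbf{216} 302
\bibitem{BGLS} Bauschke H H, G\"uler O, Lewis A S and Sendov H S 2001 Hyperbolic polynomials and convex analysis \emph{Canad. J. Math.} \textbf{53} 470
\bibitem{Garding} G\aa rding L 1959 An inequality for hyperbolic polynomials \emph{J. Math. Mech.} \textbf{8} 957
\bibitem{Nuij} Nuij W 1968 A note on hyperbolic polynomials \emph{Math. Scand.} \textbf{23} 69
\bibitem{AM} Andraus S and Miyashita S 2015 Two-step asymptotics of scaled Dunkl processes \emph{J. Math. Phys.} \textbf{56} 103302
\bibitem{Forrester} Forrester P J 2010 \emph{Log-Gases and Random Matrices} (Princeton University Press)
\bibitem{Macdonald} Macdonald I G 1995 \emph{Symmetric Functions and Hall Polynomials} 2nd edn (Oxford University Press)
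\end{thebibliography}

\end{document}
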